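# THE MINIMUM REGRET SHRINKAGE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Hansen (2015, *Econometric Theory* 31, 860–879) ranks minimax shrinkage estimators of a $p$-variate normal mean by their maximum regret relative to an efficiency bound. We ask which estimator wins, in the Efron–Morris class and in its monotone subclass. For every $p\ge3$ the winner is unique and inadmissible. As $p\to\infty$, its largest excess risk over the James–Stein estimator tends to $1.131$. In the monotone class we find its limit in closed form. For $p\ll\|X\|^2\ll p^2$ it is the James–Stein estimator shortened by one further unit. For $\|\theta\|^2\gg\sqrt p$ its risk is asymptotically the largest possible for a minimax estimator with maximum regret at most two. In the full class we prove this risk formula on a set of signal sizes with bounded gaps, and show that the winner loses to James–Stein on average over intervals in the range $p\ll\|\theta\|^2\ll p^2$.

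## 1. INTRODUCTION

We observe $X\sim\mathrm N(\theta,\mathbf I_p)$ with $p\ge3$ and estimate $\theta$ under sum of squared error loss. Set $k=p-2$ and $\psi=\|\theta\|^2$, and let $R_p(\psi,\phi)$ be the risk of

$$\delta_\phi(X)=\left(1-\frac{\phi(\|X\|^2)}{\|X\|^2}\right)X. \tag{1}$$

The James–Stein estimator has $\phi=k$, and we write $R_p^{JS}(\psi)$ for its risk. Efron and Morris (1976) showed that (1) is minimax, meaning that its risk never exceeds $p$, if $0\le\phi\le2k$ and

$$\zeta(q)=\frac{q^{k/2}\phi(q)}{2k-\phi(q)}\in[0,\infty]\quad\text{is nondecreasing on }(0,\infty). \tag{2}$$

Let $\Phi$ be this class, and let $\Phi^\uparrow$ be the subclass of nondecreasing $\phi$ (Baranchik, 1970). We identify functions which agree almost everywhere.

Hansen (2015) found the efficiency bound $R_p(\psi)=\inf_{\phi\in\Phi}R_p(\psi,\phi)$. The infimum is attained in $\Phi^\uparrow$, so the two classes have the same bound. He defined the regret as $R_p(\psi,\phi)-R_p(\psi)$, the MaxRegret as its supremum over $\psi$, and the MinRegret as the smallest MaxRegret in $\Phi$. He computed the last of these with splines for $p\le10$, and proposed a trimmed linear shrinkage function which comes close to it.

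Which estimator attains the MinRegret, and what is its risk? In large dimensions the answer is unfavorable to the criterion. James–Stein has MaxRegret at most 2, and any minimax estimator with this property satisfies

$$R_p(\psi,\phi)\le\min\{p,\;R_p(\psi)+2\}. \tag{3}$$

We show that the best estimator in $\Phi^\uparrow$ turns (3) into an asymptotic *equality* whenever $\psi\gg\sqrt p$. (We write $a_p\ll b_p$ for $a_p/b_p\to0$.) On that range it is asymptotically the worst of all such estimators. Its shrinkage function grows like a square root,

$$\phi(q)=p-2+(1+o(1))\sqrt q\qquad\text{for } p\ll q\ll p^2,$$

and for $p\ll\psi\ll p^2$ it loses one unit of risk both to James–Stein and to the optimally tuned trimmed linear estimator. For the full class $\Phi$ we obtain the equality on a set with bounded gaps, together with an average loss to James–Stein.

The closest earlier work is Hansen (2015) and its univariate predecessor Magnus (2002). Berger (1982) studied Bayes rules subject to Stein's sufficient condition for minimaxity. The connection between a cap on risk and a constant translation of the estimate appears in Efron and Morris (1971) and Bickel (1983). Our local analysis uses the differential inequality method of Hodges and Lehmann (1951). To our knowledge, the estimator which minimizes Hansen's criterion has not been described before.

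## 2. RISK RELATIVE TO JAMES–STEIN

Let $f_p(q,\psi)$ be the density of $q=\|X\|^2$, let $A=I_{p/2}/I_{p/2-1}$ be the ratio of modified Bessel functions, and set

$$\phi^*(q,\psi)=q-\sqrt{q\psi}\,A\big(\sqrt{q\psi}\big).$$

We take three facts from Hansen (2015, Thms. 1 and 2 and the Appendix). The risk equals $\mathrm E[(\phi-\phi^*)^2/q]$ plus a term free of $\phi$. The efficiency bound is attained by truncating $\phi^*$ to $[0,2k]$. Finally,

$$\partial_qf_p=\frac{k-\phi^*}{2q}\,f_p. \tag{4}$$

Put $r=\|X\|$ and index the parameter by $\nu=\sqrt{p+\psi}$. Define

$$g(r)=\frac{\phi(r^2)-k}{r},\qquad g^*(r,\nu)=\frac{\phi^*(r^2,\psi)-k}{r}.$$

Then $\delta_\phi(X)$ is the James–Stein estimate minus $g(r)X/r$, so $g$ is the extra distance by which the estimate is shortened. The condition $0\le\phi\le2k$ reads $|g|\le k/r$. The excess risk over James–Stein is

$$\Delta_p(\nu,\phi)=R_p(\psi,\phi)-R_p^{JS}(\psi)=\mathrm E_\nu[g^2-2gg^*]. \tag{5}$$

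We also have

$$R_p^{JS}(\psi)-R_p(\psi)=\mathrm E_\nu\big[g^{*2}-(|g^*|-k/r)_+^2\big],\qquad p-R_p^{JS}(\psi)=k^2\mathrm E_\nu r^{-2}. \tag{6}$$

**LEMMA 1.**

*(a) The function $\phi^*$ is nonincreasing in $\psi$, $\partial_q\phi^*\le1$, and $\mathrm E_\nu g^{*2}\le2$.*

*(b) $g^*(r,\nu)=\Lambda(r-\nu)+e/r$, where $1\le e\le2$ and*

$$\Lambda=\frac{r(r+\nu)}{r^2-p/2+\sqrt{r^2\psi+p^2/4}}\in\left[1,\,1+\frac\nu r\right].$$

*(c) For fixed $p$, $R_p(\psi)\to p$ as $\psi\to\infty$.*

**Proof.** The function $A(x)$ is the mean of a cosine under an exponential tilt with parameter $x$, so it is nonnegative and increasing. This gives the first two claims in (a). By (4) and integration by parts, $\mathrm E_\nu g^{*2}=2\mathrm E_\nu\partial_q\phi^*\le2$.

The bounds of Amos (1974) imply

$$\sqrt{x^2+p^2/4}-p/2\le xA(x)\le\sqrt{x^2+k^2/4}-k/2.$$

The two sides differ by at most 1. Hence $\phi^*-k=q-p/2-\sqrt{q\psi+p^2/4}+e$ with $1\le e\le2$, and rationalizing gives the formula in (b). The denominator of $\Lambda$ lies between $r^2$ and $r^2+r\nu$.

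Finally, (6) and (a) give $0\le p-R_p(\psi)\le k^2\mathrm E_\nu r^{-2}+2k(2\mathrm E_\nu r^{-2})^{1/2}\to0$. ■

By (6) and part (a), the MaxRegret of James–Stein is at most 2.

## 3. THE MINREGRET ESTIMATOR

Let $\mathcal C$ be either $\Phi$ or $\Phi^\uparrow$, and let $M_p$ be the infimum of the MaxRegret over $\mathcal C$. Thus $M_p\le2$. To treat the classes together, set

$$z=\frac{\zeta}{1+\zeta}\ \text{ if }\mathcal C=\Phi,\qquad z=\frac{\phi}{2k}\ \text{ if }\mathcal C=\Phi^\uparrow .$$

At each $q>0$ this is a smooth increasing change of variable from $[0,2k]$ onto $[0,1]$. The class $\mathcal C$ corresponds to the set of all nondecreasing $z$.

For a prior $\pi$ on $\nu$, let $\mathrm E^q$ and $\mathrm{Var}^q$ denote posterior moments given $\|X\|^2=q$, and put $\phi_\pi(q)=\mathrm E^q\phi^*$.

**THEOREM 1.** *Let $p\ge3$ and let $\mathcal C$ be $\Phi$ or $\Phi^\uparrow$.*

*(a) A unique $\hat\phi\in\mathcal C$ has MaxRegret $M_p$. There is a prior $\pi$ with compact support $\mathcal S_p$ such that $\hat\phi$ minimizes the $\pi$-average risk over $\mathcal C$ and has regret $M_p$ throughout $\mathcal S_p$.*

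*(b) The function $\hat\phi$ is locally Lipschitz on $(0,\infty)$. Let $\mathcal I$ be the set of points in no neighborhood of which the corresponding $z$ is constant. On $\mathcal I$, $\hat\phi$ equals $\phi_\pi$ truncated to $[0,2k]$.*

*(c) The knot $\tau_p=\inf\{q>0:\hat\phi(q)=2k\}$ satisfies $\sqrt{\tau_p}\le\max\{k/2,\ 2+\max\mathcal S_p\}$, and $\hat\phi=2k$ beyond it.*

*(d) The estimator $\delta_{\hat\phi}$ is inadmissible. Some orthogonally invariant minimax estimator has strictly smaller risk at every $\theta$ and MaxRegret strictly below $M_p$.*

The proof is in the Appendix. Part (c) shows that the upper trimming in Hansen's proposal is a feature of the exact solution. Part (d) shows that his MinRegret is never a lower bound for all minimax estimators.

We will need two inequalities for the posterior. Differentiating $\phi_\pi$ with the help of (4), and using Lemma 1(a), gives

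$$4\phi_\pi'=4\mathrm E^q[\partial_q\phi^*]-2\mathrm{Var}^q(g^*)\le4-2\mathrm{Var}^q(g^*). \tag{7}$$

Lemma 1(b) gives

$$\mathrm E^q[g^{*2}]\ge\big(\mathrm{dist}(r,\mathcal S_p)-2/r\big)_+^2. \tag{8}$$

## 4. LARGE DIMENSIONS

For $Z\sim\mathrm N(0,1)$ let $H(t)=\mathrm E(|Z|-t)_+^2$, with $H(\infty)=0$. For $\nu\ge\sqrt p$ define

$$\lambda_p(\nu)=\frac{2\nu^2}{2\nu^2-p},\qquad \beta_p(\nu)=\big(2-\lambda_p(\nu)+H(k/\nu)\big)^{1/2}. \tag{9}$$

Then $1<\lambda_p\le2$, $\beta_p^2\le2$, and $\beta_p$ is increasing. The next lemma shows that $\beta_p^2$ is the amount by which the regret of James–Stein falls short of 2.

**LEMMA 2.** *As $p\to\infty$, uniformly in $\nu\ge\sqrt p$,*

$$R_p^{JS}(\psi)-R_p(\psi)=2-\beta_p(\nu)^2+o(1),\qquad p-R_p^{JS}(\psi)=(1+o(1))\,k^2/\nu^2. \tag{10}$$

We study estimators through their limits near a moving point $\nu_p$. Let $n_\lambda$ be the $\mathrm N(0,1/\lambda)$ density. The condition $\nu_p-\sqrt p\to\infty$ used below is equivalent to $\psi_p\gg\sqrt p$.

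**LEMMA 3.** *Let $\phi_p\in\Phi$ have MaxRegret at most 2 and extra shrinkage $g_p$, and let $\nu_p-\sqrt p\to\infty$. Every subsequence has a further subsequence along which the following hold.*

*(a) $\lambda_p(\nu_p)\to\lambda$, $\beta_p(\nu_p)\to\beta$, and $k/\nu_p\to t\in[0,\infty]$.*

*(b) $g_p(\nu_p+y)$ converges weakly in $L^2_{\rm loc}(\mathbb R)$ to a function $g(y)$, and $g_p(\nu_p+y)^2dy$ converges vaguely to a measure $\Xi$.*

*(c) With $B=g*n_\lambda$ and $W=\Xi*n_\lambda$, locally uniformly in $\mu\in\mathbb R$,*

$$\Delta_p(\nu_p+\mu,\phi_p)\to W(\mu)-2B'(\mu)\le\beta^2. \tag{11}$$

*(d) $B^2\le W$, $(B')^2\le2W$, and $|B|\le\beta$.*

Both lemmas are proved in the Appendix. We call the objects in Lemma 3 a *local limit* at $\nu_p$. Two consequences will be used repeatedly. If $g_p(\nu_p+\cdot)$ tends to a constant $c$ in $L^2_{\rm loc}$, then $\Delta_p(\nu_p,\phi_p)\to c^2$. If $\beta=0$, then $B=0$ and $0\le W\le0$, so $\Delta_p(\nu_p,\phi_p)\to0$.

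Since $H$ is decreasing, there is a unique positive solution $t_*$ of

$$t_*^2=1+H(t_*). \tag{12}$$

Numerically, $t_*=1.0634$.

**THEOREM 2.** *For either class, as $p\to\infty$ we have $M_p\to2$ and*

$$\frac{\tau_p}{p^2}\to t_*^{-2}\approx0.884,\qquad \sup_\nu\Delta_p(\nu,\hat\phi)\to t_*^2\approx1.131.$$

**Proof.** At $\nu_p=\sqrt p+p^{1/4}$ we have $\beta=0$. Hence $\Delta_p(\nu_p,\hat\phi)\to0$, and by (10) the regret there tends to 2. So $M_p\to2$. It follows that

$$\Delta_p(\nu,\hat\phi)=\beta_p(\nu)^2+o(1)\quad\text{uniformly over }\nu\in\mathcal S_p. \tag{13}$$

Suppose that $\nu_p\in\mathcal S_p$ and $k/\nu_p\to t<t_*$ along a subsequence. By (13) the excess risk tends to $1+H(t)$. By minimaxity and (10) it is at most $t^2+o(1)$, and $t^2<1+H(t)$. This is impossible, so Theorem 1(c) gives $\limsup\sqrt{\tau_p}/p\le1/t_*$.

If $\liminf\sqrt{\tau_p}/p<1/t$ for some $t>t_*$, there is a local limit at $\nu_p=p/t$ with $g\equiv t$. Lemma 3(d) then gives $t^2\le1+H(t)$, which is false. This proves the claim about $\tau_p$.

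By (3) and (10), the excess risk is at most $\min\{1+H(k/\nu),k^2/\nu^2\}+o(1)\le t_*^2+o(1)$. For $0<t<t_*$, the local limit at $\nu_p=p/t$ is $g\equiv t$, so the excess risk there tends to $t^2$. Let $t\uparrow t_*$. ■

The limit $M_p\to2$ reflects the classical fact that restricting a normal mean to a half-line does not lower its minimax risk (Katz, 1961). Thus the advantage of $\hat\phi$ over James–Stein in MaxRegret vanishes, while its disadvantage in risk does not. The upper bound in the proof applies to every minimax estimator with MaxRegret at most 2, so none has a larger limiting disadvantage.

## 5. MONOTONE SHRINKAGE

In the monotone class we can determine the estimator and its risk on the whole range $\psi\gg\sqrt p$.

**THEOREM 3.** *Let $\mathcal C=\Phi^\uparrow$ and $p\to\infty$. If $(q_p-p)/\sqrt p\to\infty$, then at $q=q_p$,*

$$\hat\phi(q)=k+\min\left\{k,\ \sqrt{q\left[\frac{2(q-p)}{2q-p}+H\!\left(\frac k{\sqrt q}\right)\right]}\right\}+o(\sqrt q). \tag{14}$$

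*If $\psi_p\gg\sqrt p$, then*

$$R_p(\psi_p,\hat\phi)=\min\{p,\ R_p(\psi_p)+2\}+o(1). \tag{15}$$

**Proof.** Write $g_p$ for the extra shrinkage of $\hat\phi$, and let $\nu_p-\sqrt p\to\infty$. Statement (14) says that

$$g_p(\nu_p)-\min\{\beta_p(\nu_p),k/\nu_p\}\to0. \tag{16}$$

It is enough to argue along subsequences with a local limit.

*Step 1: an upper bound.* The functions $y\mapsto(1+y/\nu_p)g_p(\nu_p+y)$ are nondecreasing and bounded in $L^2_{\rm loc}$, and hence locally uniformly bounded. So $g$ is nondecreasing, the convergence holds at its continuity points, and $\Xi=g^2dy$. Since $g$ and $B$ have the same limits at $\pm\infty$, Lemma 3(d) gives $|g|\le\beta$. Also $|g|\le t$. Limit points of $g_p(\nu_p)$ lie in $[g(0-),g(0+)]$, so

$$|g_p(\nu_p)|\le\min\{\beta_p(\nu_p),k/\nu_p\}+o(1). \tag{17}$$

*Step 2: the sign.* Let $\nu_p'=\sqrt p+\min\{p^{1/4},(\nu_p-\sqrt p)/2\}$. Then $\beta_p(\nu'_p)\to0$, so $g_p(\nu_p')\to0$ by (17). Monotonicity of $rg_p(r)$ gives $g_p(r)\ge-|g_p(\nu_p')|$ for $r\ge\nu_p'$. Hence $g\ge0$.

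*Step 3: points near $\mathcal S_p$.* Suppose that $\mathrm{dist}(\nu_p,\mathcal S_p)$ is bounded. By (11) and (13), $W(\mu)-2B'(\mu)=\beta^2$ for some $\mu$. But $B'\ge0$, $W=g^2*n_\lambda$, and $0\le g\le\beta$. This forces $g\equiv\beta$, so $g_p(\nu_p)\to\beta$.

*Step 4: points of increase are near $\mathcal S_p$.* Since $\hat\phi$ is continuous, $\mathcal I$ has no isolated points, and the points with $0<\hat\phi<2k$ are dense in $\mathcal I$. At such a point, Theorem 1(b) gives $\hat\phi=\phi_\pi$ and $\phi_\pi'\ge0$. Then $\mathrm E^qg^*=g_p(r)$, and $\mathrm{Var}^q(g^*)\le2$ by (7). By continuity,

$$\mathrm E^q[g^{*2}]\le g_p(r)^2+2\quad\text{for all }q=r^2\in\mathcal I.$$

If $r_p^2\in\mathcal I$ and $r_p-\sqrt p\to\infty$, this inequality, (8), and (17) show that $\mathrm{dist}(r_p,\mathcal S_p)$ is bounded. Step 3 then gives $g_p(r_p)=\beta_p(r_p)+o(1)$.

*Step 5: all points.* If $\nu_p^2\ge\tau_p$, then $g_p(\nu_p)=k/\nu_p$ and (16) follows from (17). Otherwise let $r_p^2$ be the first point of $\mathcal I$ in $[\nu_p^2,\tau_p]$. Since $\hat\phi$ is constant on $[\nu_p^2,r_p^2]$, we have $g_p(\nu_p)=(r_p/\nu_p)g_p(r_p)$. If $g_p(r_p)\ge0$, then

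$$g_p(\nu_p)\ge g_p(r_p)=\beta_p(r_p)+o(1)\ge\beta_p(\nu_p)+o(1).$$

If $g_p(r_p)<0$, then $\beta_p(\nu_p)\le\beta_p(r_p)=o(1)$. In both cases (16) follows from (17).

Applying (16) at $\nu_p+y$ shows that every local limit is the constant $\min\{\beta,t\}$. So the excess risk tends to $\min\{\beta^2,t^2\}$, which by (10) is (15). ■

For $p\ll\|X\|^2\ll p^2$, formula (14) becomes

$$\delta_{\hat\phi}(X)=\left(1-\frac{p-2}{\|X\|^2}-\frac{1+o(1)}{\|X\|}\right)X.$$

This is James–Stein followed by soft thresholding of the norm at one unit. Table 1 lists the limits implied by Theorem 3.

**TABLE 1.** Limiting performance of the monotone MinRegret estimator

| Signal size | Regret | Excess risk over James–Stein |
|---|---|---|
| $\sqrt p\ll\psi\ll p$ | $2$ | $0$ |
| $\psi/p\to s\in(0,\infty)$ | $2$ | $2s/(1+2s)$ |
| $p\ll\psi\ll p^2$ | $2$ | $1$ |
| $p/\sqrt\psi\to t\ge t_*$ | $2$ | $1+H(t)$ |
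| $p/\sqrt\psi\to t\le t_*$ | $t^2+1-H(t)$ | $t^2$ |

## 6. EFRON–MORRIS SHRINKAGE

Functions in $\Phi$ may oscillate, so the local limits need not be monotone. Nevertheless, the regret must return to its maximum at bounded intervals, and any dips in between cannot cancel the loss to James–Stein.

**THEOREM 4.** *Let $\mathcal C=\Phi$ and $0<\varepsilon<1/2$. There is an $L=L(\varepsilon)<\infty$ such that, for all sufficiently large $p$:*

*(a) every interval of length $L$ in $[\sqrt p,\ (t_*^{-1}-\varepsilon)p]$ contains a point of $\mathcal S_p$;*

*(b) for every $\nu\in[(1+\varepsilon)\sqrt p,\ (t_*^{-1}-\varepsilon)p]$,*

$$\int_\nu^{\nu+L}\Delta_p(u,\hat\phi)\,du\ge1.$$

*Moreover, (15) holds if $\nu_p\in\mathcal S_p$, or if $\sqrt p\ll\psi_p\ll p$, or if $\liminf\psi_p/p^2>t_*^{-2}$.*

**Proof.** Again write $g_p$ for the extra shrinkage of $\hat\phi$. By (4), (5), and integration by parts, $\Delta_p(\nu,\hat\phi)=\mathrm E_\nu[g_p^2-4\hat\phi']$.

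Off $\mathcal I$ the function $z$ is locally constant, and differentiating (2) gives $g_p^2-4\hat\phi'=k^2/q$. The same identity holds almost everywhere on the set where $\hat\phi\in\{0,2k\}$. On the rest of $\mathcal I$ we have $\hat\phi=\phi_\pi$, and so $\hat\phi'=\phi_\pi'$ almost everywhere. There (7) gives $g_p^2-4\hat\phi'\ge\mathrm E^q[g^{*2}]-4$. Combining these cases with (8),

$$\Delta_p(\nu,\hat\phi)\ge\mathrm E_\nu\min\left\{\frac{k^2}{r^2},\ \big(\mathrm{dist}(r,\mathcal S_p)-2/r\big)_+^2-4\right\}. \tag{18}$$

If (a) fails for every $L$, there is a subsequence with $\mathrm{dist}(\nu_p,\mathcal S_p)\to\infty$ and $k/\nu_p\to t\in(t_*,\infty]$. The variables $r-\nu_p$ are tight, as shown in the proof of Lemma 2. So (18) and Fatou's lemma give $\liminf\Delta_p(\nu_p,\hat\phi)\ge t^2$. But (3) and (10) give $\limsup\Delta_p(\nu_p,\hat\phi)\le1+H(t)<t^2$. This proves (a).

For (b), let $L_0$ be the length given by (a) for $\varepsilon/2$. Take a local limit at any sequence $\nu_p$ in the stated range. Its $\beta$ is bounded below by a positive constant which depends only on $\varepsilon$. By (a) and (13), every closed interval of length $L_0$ contains a $\mu$ with $W(\mu)-2B'(\mu)=\beta^2$. Since $(B')^2\le2W$, this implies $W(\mu)\ge c$ for some $c=c(\varepsilon)>0$.

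The inequality $n_\lambda(y+h)+n_\lambda(y-h)\ge2e^{-h^2}n_\lambda(y)$ now gives $\int_{\mu-1}^{\mu+1}W\ge c/2$. As $|B|\le\sqrt2$,

$$\int_0^L(W-2B')\ge\frac c2\left\lfloor\frac L{L_0+2}\right\rfloor-4\sqrt2.$$

Choose $L\ge L_0$ so that the right side is at least 2. This choice does not depend on the sequence, so (b) follows from (11).

The three cases of the last statement follow, in order, from $M_p\to2$, from the case $\beta=0$ of Lemma 3, and from the location of the knot in Theorem 2. ■

Part (a) implies that every least favorable prior for Hansen's problem has at least a constant multiple of $p$ support points when $p$ is large.

## 7. TRIMMED LINEAR SHRINKAGE

Hansen's recommended function is $\phi^{TL}(q)=\min\{q,\ a+bq,\ 2k\}$, with $0\le a\le2k$ and $0\le b\le1$ chosen to minimize the MaxRegret. The choice $a=k$, $b=0$ gives the positive-part estimator, which dominates James–Stein. So the optimal parameters give MaxRegret at most 2.

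**COROLLARY 1.** *Suppose that $\phi^{TL}$ has MaxRegret at most 2 for each $p$, and let $p\ll\psi_p\ll p^2$. Then*

$$R_p(\psi_p,\hat\phi)-R_p(\psi_p,\phi^{TL})\to1$$

*if $\mathcal C=\Phi^\uparrow$, or if $\mathcal C=\Phi$ and $\nu_p\in\mathcal S_p$.*

**Proof.** Step 1 of the proof of Theorem 3 applies to any monotone sequence with MaxRegret at most 2. Thus $|\phi^{TL}(q)-k|\le(\sqrt2+o(1))\sqrt q$ at $q=4p$ and at $q=p^2/4$. For large $p$ both points therefore lie on the branch $a+bq$, and so does the interval between them.

It follows that $b=O(1/p)$, and that the extra shrinkage on this interval is $O(\sqrt p/r+r/p)$. Hence $\Delta_p(\nu_p,\phi^{TL})\to0$. Theorems 3 and 4 give $\Delta_p(\nu_p,\hat\phi)\to1$. ■

In large dimensions the trimmed linear function is therefore not close to the exact solution. On this range, the difference works in its favor.

## 8. CONCLUSION

Minimizing maximum regret selects a unique shrinkage estimator, and that estimator is inadmissible. In large dimensions it accepts a nonvanishing increase in risk over a wide range of signals in return for a vanishing decrease in maximum regret. This is a reason to examine the whole regret function when choosing an estimator.

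Our results have three limits. For the full Efron–Morris class we have not determined the risk between the points of $\mathcal S_p$ when $\psi$ has order between $p$ and $p^2$, and we do not claim that (15) holds there. We have not determined the limiting risk for $\psi=O(\sqrt p)$ in either class. Finally, the asymptotic results come without rates, so they do not overturn Hansen's numerical comparisons for small $p$.

## APPENDIX

**Proof of Theorem 1.** (a) Helly's theorem, applied to $z$, shows that $\mathcal C$ is compact in $L^2(e^{-q}dq)$. The class $\Phi^\uparrow$ is clearly convex. For $\Phi$, condition (2) says that for all $q<q'$,

$$\phi(q')\ge\frac{2k\alpha\,\phi(q)}{2k-(1-\alpha)\phi(q)},\qquad \alpha=(q/q')^{k/2}<1.$$

The right side is convex in $\phi(q)$, so $\Phi$ is convex too.

By (5) and dominated convergence, the risk is jointly continuous in $(\psi,\phi)$, and hence so is the regret. The regret lies between $0$ and $p-R_p(\psi)$. By Lemma 1(c) it extends continuously to $[0,\infty]\times\mathcal C$, with value zero at $\psi=\infty$.

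The average regret under a prior on $[0,\infty]$ is continuous, affine in the prior, and convex in $\phi$. Both domains are compact and convex. The minimax theorem (Sion, 1958) gives a saddle point $(\pi,\hat\phi)$, and the regret of $\hat\phi$ equals $M_p$ on the support of $\pi$.

We have $M_p>0$, because the unique function with zero regret at $\psi$ is the truncation of $\phi^*(\cdot,\psi)$, which varies with $\psi$. So the support excludes $\psi=\infty$ and is compact. With $m=\int f_p\,d\pi$, the average risk is a constant plus

$$\int_0^\infty(\phi-\phi_\pi)^2\,q^{-1}m\,dq. \tag{A.1}$$

Every function with MaxRegret $M_p$ minimizes (A.1), which is strictly convex. This proves uniqueness.

(b) We use the local argument familiar from isotonic regression (Barlow et al., 1972). Let $z$ correspond to $\hat\phi$, and let $z_\pi$ correspond to the truncation of $\phi_\pi$. The function $z_\pi$ is locally Lipschitz. Moving $z(q)$ toward $z_\pi(q)$ strictly lowers the integrand of (A.1).

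Let $q_0\in\mathcal I$, and suppose that $z(q_0+)>z_\pi(q_0)$. Choose $c$ strictly between these values, and an interval $(q',q'')$ around $q_0$ on which $z_\pi<c$. On this interval replace $z$ by $\min\{z,\max\{c,z(q'+)\}\}$. The new function is still nondecreasing, and every change is toward $z_\pi$. By optimality it equals $z$ almost everywhere. Since $z(q_0+)>c$, this makes $z$ constant on $(q',q'')$, contradicting $q_0\in\mathcal I$.

Thus $z(q_0+)\le z_\pi(q_0)$, and symmetrically $z(q_0-)\ge z_\pi(q_0)$. So $z$ is continuous and equals $z_\pi$ on $\mathcal I$. Any nonzero increment of $z$ over a compact interval equals the increment of $z_\pi$ between the first and last points of $\mathcal I$ in that interval. Hence $z$ and $\hat\phi$ are locally Lipschitz.

(c) Let $r\ge\max\{k/2,\ 2+\max\mathcal S_p\}$. Lemma 1(b) gives $g^*(r,\nu)\ge2\ge k/r$ for all $\nu\in\mathcal S_p$, so $z_\pi(r^2)=1$. Setting $z=1$ on this half-line preserves monotonicity, and lowers (A.1) unless $z=1$ there already. Once $z$ reaches 1 it stays there.

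(d) Brown (1971, Thm. 3.1.1) showed that an admissible estimator agrees almost everywhere with $x+\nabla\log m_0(x)$, where $m_0$ is the everywhere finite convolution of a nonzero nonnegative measure with the standard normal density. Such an estimator is real analytic on $\mathbb R^p$. By (c), $\delta_{\hat\phi}(x)=(1-2k/\|x\|^2)x$ outside a ball. The analytic continuation of this formula is unbounded at the origin, so $\delta_{\hat\phi}$ is inadmissible.

Average $\delta_{\hat\phi}$ with an estimator which dominates it, and then average over the orthogonal group. By strict convexity of the loss, the result has strictly smaller risk at every $\theta$, and so is minimax. Its regret is continuous, everywhere below $M_p$, and at most $p-R_p(\psi)$, which tends to zero. Hence its MaxRegret is below $M_p$. ■

**Proof of Lemma 2.** It suffices to consider sequences $\nu_p\ge\sqrt p$ with $\lambda_p(\nu_p)\to\lambda$ and $k/\nu_p\to t\in[0,\infty]$.

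The norm $r$ is a 1-Lipschitz function of $X$ with $\mathrm E_\nu r^2=\nu^2$. By Gaussian concentration, $r-\nu$ has sub-Gaussian tails, uniformly in $p$ and $\nu$. For a positive integer $j$ and $p>2j$, we have $\mathrm E_\nu r^{-2j}\le\mathrm E(\chi_p^2)^{-j}\le1$. Therefore

$$\mathrm E_\nu(\nu/r)^j\le2^j+\nu^j\,\mathrm P_\nu(r<\nu/2)^{1/2}=O(1).$$

By Lemma 1(b), the variables $g^{*2}$ and $\nu_p^2/r^2$ are uniformly integrable for large $p$. The second claim in (10) follows.

At $r=\nu+y$ with $y$ bounded, the denominator of $\Lambda$ is $p+2\psi+O(\nu)$, so $\Lambda=\lambda_p(\nu)+O(1/\nu)$. By (4), the density $w_\nu$ of $r$ satisfies

$$\partial_r\log w_\nu=1/r-g^*. \tag{A.2}$$

Integrating (A.2) and using tightness, we obtain, locally uniformly in $y$,

$$g^*(\nu_p+y,\nu_p)\to\lambda y,\qquad w_{\nu_p}(\nu_p+y)\to n_\lambda(y). \tag{A.3}$$

So the first expression in (6) tends to $\lambda-\mathrm E(\sqrt\lambda|Z|-t)_+^2$. If $t<\infty$ then $\lambda=1$. In all cases the limit is therefore $\lambda-H(t)$, which is the first claim in (10). ■

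**Proof of Lemma 3.** The bound on the MaxRegret gives $\Delta_p(\nu,\phi_p)\le2$ for every $\nu$. By (5) and Lemma 1(a), $\mathrm E_\nu(g_p-g^*)^2\le4$. Hence

$$\mathrm E_\nu g_p^2\le(2+\sqrt2)^2<12\quad\text{for all }\nu\ge\sqrt p. \tag{A.4}$$

With (A.3), this bounds $g_p(\nu_p+\cdot)$ in $L^2_{\rm loc}$. A subsequence satisfying (a) and (b) therefore exists, and $\Xi\ge g^2dy$ by weak lower semicontinuity.

Let $\mu_p\to\mu$ and $u_p=\nu_p+\mu_p$. Then $\lambda_p(u_p)\to\lambda$ and $\beta_p(u_p)\to\beta$. By (A.2) and Lemma 1(a), the densities $w_\nu$ have monotone likelihood ratios. So for $r\ge u_p+T$, (A.3) gives

$$\frac{w_{u_p}(r)}{w_{u_p+1}(r)}\le\frac{w_{u_p}(u_p+T)}{w_{u_p+1}(u_p+T)}\to e^{-\lambda(T-1/2)}.$$

The same bound holds for $r\le u_p-T$ with $w_{u_p-1}$ in the denominator. By (A.4),

$$\limsup_{p\to\infty}\ \mathrm E_{u_p}\big[g_p^2;\ |r-u_p|\ge T\big]\le24\,e^{-(T-1/2)}\qquad(T\ge1).$$

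The Cauchy–Schwarz inequality and Lemma 1(a) control the tails of $g_pg^*$ in the same way. On compact sets we use (A.3), and conclude that

$$\mathrm E_{u_p}g_p^2\to W(\mu),\qquad \mathrm E_{u_p}[g_pg^*]\to\int g(y)\,\lambda(y-\mu)\,n_\lambda(y-\mu)\,dy=B'(\mu).$$

This proves the convergence in (11). The inequality in (11) follows from (3) and (10).

Cauchy–Schwarz gives $B^2\le W$ and $(B')^2\le\lambda W\le2W$, and (A.4) gives $W\le12$. Thus $B$ is a bounded function on $\mathbb R$ satisfying

$$2B'\ge B^2-\beta^2.$$

If $B(\mu_0)>\beta$, this inequality makes $B$ increase without bound to the right of $\mu_0$. If $B(\mu_0)<-\beta$, it makes $B$ unbounded below to the left of $\mu_0$. Hence $|B|\le\beta$. ■
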